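\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\Gamma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[Correlation Clustering for Graphs of Bounded Load]{Optimal Approximation of Correlation Clustering for Signed Graphs of Bounded Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlation clustering asks for a partition of a signed graph with as few disagreements as possible. Parsaei-Majd gave a $2$-approximation for signed graphs that avoid three subgraphs and whose induced cycles with at most one negative edge are triangles. We improve the ratio to $2-\Omega(1/\sqrt{\log n})$, on a larger class. We also replace all of these hypotheses by a bound $k$ on the load that induced cycles place on an edge, and obtain a $k$-approximation. The case $k=2$ contains the original class, and allows the three subgraphs and induced cycles of every length. Finally, under the Unique Games Conjecture, we prove that the constant $k$ is best possible for every $k\geqslant2$, even for chordal graphs. In particular, $2$ is the exact threshold for the original class, and no constant ratio is possible once any one of its three forbidden subgraphs is allowed without restriction.
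\end{abstract}

\maketitle

\section{Introduction}

\textit{Correlation clustering} is the problem of grouping objects when some pairs are known to be similar and some to be dissimilar. The data form a \textit{signed graph} $\g=(G,\sigma)$, where $G=(V,E)$ is a finite simple graph on $n$ vertices and $\sigma$ divides $E$ into the positive edges $E^+$ and the negative edges $E^-$. A \textit{clustering} $\pi$ is a partition of $V$ into any number of clusters. It \textit{cuts} the edges whose ends lie in different clusters. Its \textit{disagreements} are the cut positive edges and the uncut negative edges, and $D(\pi)$ is their number. We write $Opt(\g)$ for a clustering that minimizes $D$. A cycle is \textit{strongly positive} if it has no negative edge, \textit{weakly negative} if it has exactly one, and \textit{induced} if it has no chord of either sign. No partition cuts exactly one edge of a cycle, so every clustering has a disagreement on every weakly negative cycle. By a theorem of Davis \cite{Davis}, these cycles are the only obstruction to $D(Opt(\g))=0$.

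The problem is due to Bansal, Blum and Chawla \cite{BBC}. For complete graphs, ratios below $1.4$ are now known, see for example \cite{GS}. For general graphs there is an $\mathcal O(\log n)$-approximation, and the problem is equivalent to minimum multicut \cite{CGW,DEFI}. Hence the Unique Games Conjecture (UGC) rules out every constant ratio \cite{CKKRS}. Constant ratios are known when a fixed minor is excluded \cite{DEFI}, and the problem is solvable exactly when the weakly negative cycles are pairwise edge disjoint \cite{GPZ,PM}. Adriaens and Tatti \cite{AT} give $2$-approximations for the related problem of meeting all weakly negative triangles, but in a general graph such a transversal need not yield a good clustering.

The work closest to ours is that of Parsaei-Majd \cite{PM}. Call $\g$ \textit{triangular} if all its induced strongly positive and weakly negative cycles are triangles. Every signed chordal graph is triangular. Theorem 2.9 of \cite{PM} gives a $2$-approximation for triangular graphs with none of the following subgraphs:
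\begin{itemize}
\item[(a)] two weakly negative triangles sharing their negative edge;
\item[(b)] two strongly positive triangles $uwx$ and $vwy$ sharing only $w$, together with a negative edge $uv$;
\item[(c)] three weakly negative triangles sharing a positive edge.
\end{itemize}
That paper asks for results on larger classes, and in particular on signed chordal graphs with no forbidden subgraphs.

To describe our results we need some definitions. A set $S\subseteq E^+$ is \textit{closed} if no induced strongly positive cycle has exactly one edge in $S$. The set $E^+$ is closed, and so is a union of closed sets. An edge is \textit{free} if it is positive and lies on no induced strongly positive cycle, that is, if it forms a closed set by itself. The \textit{price} $c(C)$ of an induced weakly negative cycle $C$ is the least size of a closed set containing an edge of $C$. The \textit{load} of an edge is the sum of the prices of the induced weakly negative cycles through it. For positive integers $k,p,q,r$ we consider three classes.
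\begin{itemize}
\item $\g\in\cC_k$ if every edge of load greater than $k$ is free, and no induced weakly negative cycle has more than $k$ such edges. In particular, $\g\in\cC_k$ if all loads are at most $k$.
\item $\g\in\cT(p,q,r)$ if $\g$ is triangular, each negative edge is in at most $p$ weakly negative triangles, each positive edge is in at most $q$ of them, and all prices are at most $r$.
\item $\g\in\cH$ if every induced weakly negative cycle is a triangle with a free edge, each negative edge is in at most one such triangle, and each edge in more than two of them is free.
\end{itemize}
The class of \cite{PM} is $\cT(1,2,1)$, see Lemma \ref{lem:class}. The definitions give
$$\cT(1,2,1)\subseteq\cH\subseteq\cC_2\qquad\text{and}\qquad\cT(p,q,r)\subseteq\cC_{r\max\{p,q\}}.$$

We give a deterministic $k$-approximation for $\cC_k$ (Theorem \ref{thm:k}) and a randomized $(2-\Omega(1/\sqrt{\log n}))$-approximation for $\cH$ (Theorem \ref{thm:below}). For $\cT(1,2,1)$ we reach $3/2$ when the positive cliques have bounded size (Theorem \ref{thm:clique}). We then show that, under the UGC, the best constant ratio for $\cT(p,q,r)$ is exactly $r\max\{p,q\}$, even for chordal graphs (Theorem \ref{thm:hard}). Thus on the whole class of \cite{PM} a gain over $2$ must tend to zero with $n$, and signed chordal graphs admit no constant ratio. A proof of the UGC has recently been announced \cite{UGT}. We keep it as an explicit hypothesis, and use it only in Section \ref{sec:hard}.

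We rely on the following known results. In the \textit{sparsest cut} problem, pairs of vertices carry capacities and demands. One seeks a bipartition that separates positive demand and minimizes the ratio of separated capacity to separated demand.

\begin{thm}[\cite{CNR,Kar}]\label{thm:tools}
There is $\alpha=\alpha(n)=\mathcal O(\sqrt{\log n})$, $\alpha\geqslant1$, such that in randomized polynomial time one can find, with high probability, an $\alpha$-approximate sparsest cut on $n$ vertices, and a $(2-1/\alpha)$-approximate minimum vertex cover of a graph with at most $n^2$ vertices.
\end{thm}

For sparsest cut, this is the $\mathcal O(\sqrt{\log n})$ bound of \cite{CNR} on the Euclidean distortion of metrics of negative type, combined with the usual rounding procedure, see \cite{ALN}.

\begin{thm}[\cite{KKMO,MOO}]\label{thm:kkmo}
Assume the UGC. For every sufficiently small $\eta>0$ there is an integer $N$ such that the following problems are NP-hard.
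\begin{itemize}
\item[(i).] Given a multigraph with $m$ edges, distinguish the case that some bipartition leaves at most $\eta m$ edges uncut from the case that every bipartition leaves at least $\sqrt\eta\,m/4$ edges uncut.
\item[(ii).] Given $m$ equations of the form $x_u-x_v=c$ over $\mathbb Z_N$, with $u\neq v$, distinguish the case that some assignment satisfies at least $(1-\eta)m$ of them from the case that every assignment satisfies at most $\eta m$.
\end{itemize}
\end{thm}

Part (i) follows from the Max-Cut gap between $(1-\rho)/2$ and $(\arccos\rho)/\pi$ at $\rho=\eta-1$. As usual, weights have been rounded and replaced by multiplicities.

\section{Algorithms for correlation clustering}

Our algorithms choose a set $F$ of positive edges to be the disagreements, and check the choice as follows.

\medskip
\textbf{Test for $F\subseteq E^+$:} Let $\pi_F$ be the partition of $V$ into the components of $(V,E^+\setminus F)$. If $\pi_F$ cuts every edge of $E^-\cup F$, then $F$ \textit{passes}. Otherwise consider all pairs $(e,P)$, where $e\in E^-\cup F$ and $P$ is a path in $E^+\setminus F$ between the ends of $e$. Choose a pair with $P$ shortest, by breadth-first search, and return the cycle $P+e$.
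\medskip

The first algorithm does not compute prices or decide which edges are free. It uses only the cycles that the test has returned, as in the implicit hitting set method \cite{CKMV}, and it pays for $F$ with a maximal packing, as in \cite{BE}. For a list $\cP$ of cycles, call $S\subseteq E^+$ \textit{$\cP$-closed} if no member of $\cP$ has exactly one edge in $S$. We identify a cycle with its edge set.

\medskip
\textbf{Packing Algorithm:} Let $\g\in\cC_k$. Start with empty lists $\cB$ and $\cP$.
\begin{itemize}
\item[(1).] For each $C\in\cB$, find a smallest $\cP$-closed set $S_C$ that meets $C$, by trying all sets of at most $k$ positive edges.
\item[(2).] Greedily choose integers $0\leqslant y_C\leqslant|S_C|$, for $C\in\cB$, such that $y(e):=\sum_{C\in\cB,\,e\in C}y_C\leqslant k$ for every edge $e$, and no $y_C$ can be increased.
\item[(3).] Put
$$Z=\Big\{e:\ y(e)=k<\sum_{C\in\cB,\,e\in C}|S_C|\Big\},\qquad F=Z\cup\bigcup_{C\in\cB,\ C\cap Z=\emptyset}S_C .$$
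\item[(4).] If $F$ passes the test, output $\pi_F$. Otherwise add the returned cycle to $\cB$ if it is weakly negative, and to $\cP$ if it is strongly positive, and go to step (1).
\end{itemize}

\begin{exmp}
Let $\g$ be the graph (b). Its only induced weakly negative cycle is $C=uvw$, of price $2$, so $\g\in\cC_2$. In the first round $F=\emptyset$ and the test returns $C$. In the second round we may take $F=S_C=\{uw\}$, and the test returns $uwx$. In the third, $F=\{vw\}$ and the test returns $vwy$. In the fourth we may take $F=\{uw,ux\}$, which passes. The clusters $\{u\}$ and $\{v,w,x,y\}$ have two disagreements, while the optimum is one.

The graphs (a) and (c) also belong to $\cC_2$, with all their positive edges free. So do all weakly negative cycles and all graphs without negative edges.
\end{exmp}

We write $Sol(\g)$ for the output of the algorithm under discussion. We first identify the class of \cite{PM} and analyse the test.

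\begin{lem}\label{lem:class}
A triangular signed graph has none of the subgraphs {\rm(a), (b), (c)} if and only if it belongs to $\cT(1,2,1)$.
\end{lem}
\begin{proof}
Excluding (a) and (c) is the same as the conditions for $p=1$ and $q=2$. In a copy of (b), the triangle $uvw$ has no free edge, so its price exceeds $1$. Conversely, let $uvw$ be a weakly negative triangle with negative edge $uv$ and no free edge. Then there are strongly positive triangles $uwx$ and $vwy$. Since $uv$ is negative, $x\neq v$ and $y\neq u$. We obtain (a) if $x=y$, and (b) otherwise.
\end{proof}

The next lemma is a form of the fact that chordless cycles suffice to describe the partitions of a graph \cite{CR}.

\begin{lem}\label{lem:test}
Let $\g$ be any signed graph and $F\subseteq E^+$. If $F$ passes the test, then $D(\pi_F)=|F|$. Otherwise the returned cycle is induced, and it is either weakly negative and disjoint from $F$, or strongly positive with exactly one edge in $F$. In particular, a closed set that meets every induced weakly negative cycle passes.
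\end{lem}
\begin{proof}
No edge of $E^+\setminus F$ is cut by $\pi_F$. So if $F$ passes, the set of disagreements is exactly $F$. Suppose that $P+e$ is returned. Since $G$ is simple, $P$ has at least two edges. A chord in $E^+\setminus F$ would give a shorter path between the ends of $e$. A chord in $E^-\cup F$ would have its ends joined by a proper subpath of $P$. Both contradict the choice of $(e,P)$, so the cycle is induced. The two alternatives correspond to $e\in E^-$ and $e\in F$.
\end{proof}

\begin{thm}\label{thm:k}
For $\g\in\cC_k$, the Packing Algorithm runs in time $n^{\mathcal O(k)}$ and gives $D(Sol(\g))\leqslant k\,D(Opt(\g))$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:test}, all cycles in the two lists are induced. A negative edge is not free, so its load is at most $k$. Hence all prices are at most $k$, and $\g$ has at most $k|E^-|$ induced weakly negative cycles. Closed sets are $\cP$-closed, so step (1) succeeds and $|S_C|\leqslant c(C)$. It follows that each edge of $Z$ has load greater than $k$. Therefore the edges of $Z$ are free, and $|C\cap Z|\leqslant k$ for all $C\in\cB$.

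Next we bound $|F|$. Suppose that $y_C<|S_C|$. By maximality, some $e\in C$ has $y(e)=k$, and the strict inequality for $C$ shows that $e\in Z$. Thus $y_C=|S_C|$ whenever $C\cap Z=\emptyset$. Also,
$$k|Z|=\sum_{e\in Z}y(e)=\sum_{C\in\cB}y_C|C\cap Z|\leqslant k\sum_{C\in\cB,\ C\cap Z\neq\emptyset}y_C .$$
Let $U$ be the set of disagreements of $Opt(\g)$. Since $U$ meets every cycle in $\cB$,
$$|F|\leqslant\sum_{C\in\cB}y_C\leqslant\sum_{e\in U}y(e)\leqslant k\,D(Opt(\g)).$$
By Lemma \ref{lem:test}, this proves the ratio.

It remains to count the rounds. The set $F$ meets every cycle in $\cB$, so a returned weakly negative cycle is new. This happens at most $k|E^-|$ times. Suppose that a strongly positive cycle $Q$ is returned. Its unique edge in $F$ is not free, so it belongs to some $S_C\subseteq F$, and $|Q\cap S_C|=1$. The set $S_C$ was $\cP$-closed, and it never is again after $Q$ is added. There are at most $(|E|+1)^k$ sets of at most $k$ edges, so this happens at most that many times. Each round takes time $n^{\mathcal O(k)}$.
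\end{proof}

We now go below the ratio $2$. Let $\g\in\cH$. Let $X$ be the graph with vertex set $E^+$ in which two positive edges are adjacent when they lie in a common weakly negative triangle. The same device is used for strong triadic closure in \cite{ST}. A set $F\subseteq E^+$ meets all induced weakly negative cycles exactly when it is a vertex cover of $X$.

Let $K$ be any set of positive edges that are not free. By the definition of $\cH$, the set $K$ is independent in $X$, and its members have degree at most $2$ in $X$. We use the following notation, where neighbours are taken in $X$:
\begin{itemize}
\item $L=E^+\setminus K$, and $A$ is the set of members of $L$ with a neighbour in $K$;
\item $K_2$ is the set of $e\in K$ that have two neighbours, neither of which has a neighbour in $K\setminus\{e\}$, and $K_0=K\setminus K_2$;
\item $K(\pi)$ is the set of edges of $K$ cut by a partition $\pi$ of $V$.
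\end{itemize}

\medskip
\textbf{Cutting Algorithm:} Let $\g\in\cH$, and let $\alpha$ be as in Theorem \ref{thm:tools}. Start with $K=\emptyset$.
\begin{itemize}
\item[(1).] The first candidate is the union of $A$ and a $(2-1/\alpha)$-approximate vertex cover of $X[L\setminus A]$.
\item[(2).] Find a $2$-approximate vertex cover $W$ of $X[L]$, and put $\pi=\{V\}$.
\item[(3).] While some edge of $K_2$ is not cut by $\pi$, do the following. Find an $\alpha$-approximate sparsest cut of $V$, with unit capacities on $K_0$ and unit demands on the uncut edges of $K_2$. Refine $\pi$ by this cut, and record the candidate
$$K(\pi)\cup W\cup\{f\in A:\ f\text{ has a neighbour in }K\setminus K(\pi)\}.$$
\item[(4).] Let $F$ be a smallest candidate of this round. If $F$ passes the test, output $\pi_F$. Otherwise add the edges of the returned cycle to $K$, and go to step (1).
\end{itemize}

\begin{lem}\label{lem:cover}
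Let $\g\in\cH$, let $K$ be as above, and put $S^*=K(Opt(\g))$. There is $Y^*\subseteq L$ such that $S^*\cup Y^*$ is a vertex cover of $X$ of size at most $D(Opt(\g))$.
\end{lem}
\begin{proof}
The disagreements of $Opt(\g)$ meet every weakly negative triangle. A negative disagreement lies in at most one such triangle. Replace it by a free edge of that triangle, or discard it if there is no triangle. Free edges belong to $L$, so the resulting set has the required form.
\end{proof}

\begin{lem}\label{lem:candidate}
Let $\g\in\cH$ and let $K$ be as above. If the subroutines meet their guarantees, some candidate has size at most $\big(2-\frac1{100\alpha}\big)D(Opt(\g))$.
\end{lem}
\begin{proof}
With $S^*$ and $Y^*$ from Lemma \ref{lem:cover}, put
$$s_2=|S^*\cap K_2|,\quad s_0=|S^*\cap K_0|,\quad a=|Y^*\cap A|,\quad b=|Y^*\setminus A|,$$
and $M=s_2+s_0+a+b\leqslant D(Opt(\g))$. If $f\in A\setminus Y^*$, all neighbours of $f$ in $K$ belong to $S^*$. Divide one unit equally among them. A member of $K_2$ receives at most $2$ in total. A member of $K_0$ receives at most $3/2$, because it has at most one neighbour or shares one of its two neighbours. Hence
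\begin{equation}\label{eq:A}
|A|\leqslant a+2s_2+\tfrac32s_0\leqslant 2M.
\end{equation}
Since $Y^*\setminus A$ covers $X[L\setminus A]$, the first candidate has size at most
$$|A|+\Big(2-\frac1\alpha\Big)b\leqslant2M-\Big(a+\frac{s_0}2+\frac b\alpha\Big).$$
We are done unless $a+s_0/2+b/\alpha<M/(100\alpha)$. In that case
$$a+b<\frac M{100},\qquad s_0<\frac M{50\alpha},\qquad s_2>0.97M.$$
Since $Y^*$ covers $X[L]$, we also have $|W|\leqslant2(a+b)<0.02M$.

Consider an iteration of step (3) that begins with fewer than $s_2/2$ edges of $K_2$ cut. Then $Opt(\g)$ cuts more than $s_2/2$ of the current demands, and exactly $s_0$ edges of $K_0$. Each cut edge leaves exactly two clusters. By averaging, some cluster of $Opt(\g)$ defines a bipartition of ratio at most $2s_0/s_2<1/(20\alpha)$. So the cut found in this iteration has ratio at most $1/20$.

Take the first $\pi$ that cuts at least $s_2/2$ edges of $K_2$, and let $d$ be their number. Then $d>0.48M$. Different iterations separate disjoint sets of demands, so $\pi$ cuts at most $d/20$ edges of $K_0$. By the definition of $K_2$, the $d$ cut edges have $2d$ distinct neighbours in $A$, and none of these has a neighbour in $K\setminus K(\pi)$. By \eqref{eq:A}, the candidate for $\pi$ has size at most
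$$1.05d+|W|+|A|-2d\leqslant2.02M-0.95d<1.6M.\qedhere$$
\end{proof}

\begin{thm}\label{thm:below}
For $\g\in\cH$, the Cutting Algorithm runs in randomized polynomial time, and with high probability
$$D(Sol(\g))\leqslant\Big(2-\frac{c}{\sqrt{\log n}}\Big)D(Opt(\g)),$$
where $c>0$ is an absolute constant. In particular, this holds for every triangular signed graph without the subgraphs {\rm(a), (b), (c)}.
\end{thm}
\begin{proof}
Suppose that $K$ consists of positive edges that are not free, as it does at the start. Then $K$ is independent in $X$, so every candidate is a vertex cover of $X$ by construction. By Lemma \ref{lem:test}, a returned cycle $Q$ is induced and strongly positive, and $|Q\cap F|=1$. Its edges are not free, so the property of $K$ is preserved. Moreover, $F\cap K=K(\pi)$ for some partition $\pi$; for the first candidate take $\pi=\{V\}$. If $Q\subseteq K$, then $\pi$ would cut exactly one edge of $Q$, which is impossible. So $K$ grows, and there are at most $|E|+1$ rounds. In each round, step (3) has at most $|E|$ iterations. By repeating the subroutines we can make all their calls succeed with high probability. Now apply Lemmas \ref{lem:test} and \ref{lem:candidate} to the last round. The last assertion follows from Lemma \ref{lem:class}.
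\end{proof}

\begin{rem}
Make all edges of a graph $J$ negative, and join a new vertex to all its vertices by positive edges. This signed graph is in $\cH$, and clustering it is the vertex cover problem for $J$, as for multicut in stars \cite{GVY}. So a gain of larger order in Theorem \ref{thm:below} would improve the ratio of \cite{Kar} for vertex cover. These graphs contain (c) as soon as $J$ has a vertex of degree three, so they give no hardness for $\cT(1,2,1)$.
\end{rem}

For the class of \cite{PM}, a constant gain is possible when the positive cliques are small.

\begin{thm}\label{thm:clique}
Let $\g\in\cT(1,2,1)$, and let $\omega$ be the clique number of $(V,E^+)$. A $3/2$-approximation can be found in time $\omega^{\mathcal O(\omega)}n^{\mathcal O(1)}$.
\end{thm}
\begin{proof}
Let $K$ consist of all edges of strongly positive triangles, so that $L$ is the set of free edges. By Lemma \ref{lem:test}, $L$ passes the test. Hence no edge outside $K$ has both ends in one component of $(V,K)$. Every induced cycle of $(V,K)$ is therefore induced in $\g$, and so is a triangle. Thus $(V,K)$ is chordal, and its treewidth is less than $\omega$.

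Let $\tau$ be the number of weakly negative triangles. Each edge is in at most two of them, so $\tau\leqslant2D(Opt(\g))$. For $S\subseteq E^+$, let $g(S)$ be the number of these triangles that meet $S$, minus $|S|$. If $S$ is closed, add a free edge from each triangle that it misses. By Lemma \ref{lem:test}, we get a clustering with at most $\tau-g(S)$ disagreements.

All subsets of $L$ and all sets $K(\pi)$ are closed. The graph $X$ has maximum degree at most $2$, so we can maximize $g$ over the subsets of $L$ by dynamic programming along its paths and cycles. Since $K$ is independent in $X$, we have $g(K(\pi))=\sum_{e\in K(\pi)}(d_X(e)-1)$, where $d_X$ is the degree in $X$. We can maximize this sum in the stated time by the usual dynamic program on a tree decomposition of $(V,K)$, whose states are the partitions of a bag. By Lemma \ref{lem:cover}, $g(S^*)+g(Y^*)\geqslant\tau-D(Opt(\g))$. So the better of the two maximizers gives at most
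$$\tau-\tfrac12\big(\tau-D(Opt(\g))\big)\leqslant\tfrac32D(Opt(\g))$$
disagreements.
\end{proof}

\section{A lower bound for correlation clustering}\label{sec:hard}

In this section we show that the constants in Theorems \ref{thm:k} and \ref{thm:below} cannot be lowered. We first put the hardness of general graphs \cite{CKKRS} in the form that we need. The first half of the proof follows the reduction of Steurer and Vishnoi \cite{SV}, and the second uses a recursion in the style of Trevisan \cite{Tre}. Signed multigraphs may have parallel edges, but no loops.

\begin{lem}\label{lem:gap}
Assume the UGC and $\mathrm P\neq\mathrm{NP}$. Fix a sign $t$ and a rational $0<\delta<1/2$. No polynomial algorithm solves the following task: given a signed multigraph $H$ with $h\geqslant1$ edges of sign $t$ and $D(Opt(H))\leqslant\delta h$, find a clustering with at most $(1-\delta)h$ disagreements.
\end{lem}
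\begin{proof}
Suppose that such an algorithm exists. In both cases below, we use it on a yes-instance of Theorem \ref{thm:kkmo} to produce an easily checked object that cannot exist for a no-instance. This gives $\mathrm P=\mathrm{NP}$.

Case (1): $t=+$. Take a system as in Theorem \ref{thm:kkmo}(ii), with $\eta<\delta/2$. For each variable $x_u$, the graph $H$ has a \textit{fibre} of $N$ vertices $(u,a)$, $a\in\mathbb Z_N$. For each equation $x_u-x_v=c$ and each $a$, join $(u,a+c)$ to $(v,a)$ by a positive edge. Thus $h=Nm$. Join every two vertices of a fibre by $h$ negative edges.

If $x$ satisfies at least $(1-\eta)m$ equations, then grouping the vertices $(u,a)$ by the value of $a-x_u$ gives at most $\eta h$ disagreements. The algorithm then finds a clustering with at most $(1-\delta)h$ disagreements.

In any such clustering, each cluster meets each fibre at most once, and at least $\delta h$ positive edges are uncut. Order the clusters at random, and put $x_u=a$ if $(u,a)$ lies in the first cluster that meets the fibre of $u$. If $j$ of the $N$ edges of an equation are uncut, they lie in $j$ different clusters, among at most $2N$ that meet the two fibres. The equation holds if one of these $j$ clusters comes first, which has probability at least $j/(2N)$. So some assignment satisfies at least $\delta h/(2N)>\eta m$ equations.

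Case (2): $t=-$. Take a multigraph $J$ as in Theorem \ref{thm:kkmo}(i). By duplicating all edges, assume that $\eta m\geqslant1$. Put $b=\lceil2\eta m/\delta\rceil\leqslant3\eta m/\delta$. Let $J'$ be the graph on $V(J)\times\{0,1\}$ in which each edge $uv$ of $J$ has the two lifts $(u,0)(v,1)$ and $(u,1)(v,0)$. For $U\subseteq V(J)$, put $\vol(U)=\sum_{v\in U}d_J(v)$. Let $H_U$ have $\vol(U)$ positive copies of each edge of $J'$, and $b\,d_J(v)$ negative edges between $(v,0)$ and $(v,1)$ for each $v\in U$. Thus $h=b\vol(U)$.

Suppose that $\varphi:V(J)\to\{0,1\}$ leaves at most $\eta m$ edges uncut. Grouping the vertices $(v,a)$ by the parity of $a+\varphi(v)$ gives
$$D(Opt(H_U))\leqslant2\eta m\vol(U)\leqslant\delta h.$$
So if $\vol(U)>0$, the algorithm finds a clustering with at most $(1-\delta)b\vol(U)$ disagreements. It cuts at most $b$ edges of $J'$. The set $U'$ of vertices of $U$ whose two copies stay together satisfies $\vol(U')\leqslant(1-\delta)\vol(U)$.

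Start with $U=V(J)$, and replace $U$ by $U'$ until $\vol(U)\leqslant\eta m$. This takes at most $R=\lceil\delta^{-1}\ln(2/\eta)\rceil$ calls. The common refinement of the clusterings found cuts at most $Rb$ edges of $J'$, and separates the two copies of each $v\notin U$. Order its clusters. Put $\psi(v)=0$ if the cluster of $(v,0)$ precedes that of $(v,1)$, and $\psi(v)=1$ otherwise. If $u\notin U$ and both lifts of $uv$ are uncut, then $\psi(u)\neq\psi(v)$. So $\psi$ leaves at most
$$Rb+\eta m\leqslant(3R/\delta+1)\eta m$$
edges uncut. This is less than $\sqrt\eta\,m/4$ when $\eta$ is small in terms of $\delta$.
\end{proof}

The next lemma places an arbitrary signed multigraph inside a chordal graph of small load, at the expense of an additive term.

\begin{lem}\label{lem:gadget}
Let $d,r,\lambda$ be positive integers, let $k=dr$, and let $s$ be a sign. Let $H$ be a signed multigraph with $\nu$ vertices and $h$ edges of sign $-s$. In time polynomial in $k$, $\lambda$ and the size of $H$, one can construct a simple signed chordal graph $\g$ on a superset of $V(H)$ with the following properties.
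\begin{itemize}
\item[(i).] $\g\in\cT(1,d,r)$ if $s=+$, and $\g\in\cT(d,1,r)$ if $s=-$.
\item[(ii).] Let $\pi$ be a clustering of $H$ with $D_H(\pi)$ disagreements. Every extension of $\pi$ to $\g$ has at least $\lambda\big(h+(k-1)D_H(\pi)\big)$ disagreements, and some extension exceeds this number by at most $\nu^2$.
\end{itemize}
\end{lem}
\begin{proof}
An \textit{ear} on an edge $uv$ is a new vertex $z$, with a positive edge $uz$ and an edge $zv$ of the same sign as $uv$. If $uv$ is a disagreement, so is one of the two edges of the ear. If $z$ is put with $u$, the ear has one disagreement when $uv$ is a disagreement, and none otherwise. An edge of \textit{strength} $j$ means an edge with $j-1$ ears.

Start with the complete graph on $V(H)$, with all edges of sign $s$. For each edge $uv$ of $H$ of sign $s$, add $\lambda(k-1)$ ears on $uv$. For each edge $uv$ of $H$ of sign $-s$, add $\lambda$ copies of the following gadget, which has new vertices $u',x_1,\ldots,x_d$:
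\begin{itemize}
\item $uu'$ is positive and has strength $k$;
\item $u'v$ has sign $s$ and strength $1$;
\item for each $i$, the edge $u'x_i$ is positive, the edge $x_iv$ has sign $-s$, and both have strength $r$.
\end{itemize}

(i). The graph arises from a complete graph by repeatedly joining a new vertex to both ends of an edge. So it is chordal, and each new vertex creates exactly one triangle. The triangles of the complete graph have zero or three negative edges. The triangles of ears and the triangles $uu'v$ have zero or two. Hence the weakly negative triangles are exactly the triangles $u'x_iv$. The edge $u'v$ lies in $d$ of them, and every edge not of this form lies in at most one. Take $u'x_i$ and one edge from each of its $r-1$ ears. Every strongly positive triangle has zero or two edges in this set, so the set is closed. Thus all prices are at most $r$.

(ii). Each gadget contains a weakly negative triangle, so it has at least one disagreement. Suppose that its edge $uv$ of $H$ is a disagreement of $\pi$. If $u'$ is not with $u$, then $uu'$ and its ears give at least $k$ disagreements. If $u'$ is with $u$, then for each $i$ one of $u'x_i$ and $x_iv$ is a disagreement. With the ears, this again gives at least $dr=k$. Also, each disagreement of $H$ of sign $s$ forces $\lambda(k-1)$ disagreements in its ears. Summing gives the lower bound.

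For the upper bound, put each ear on an edge $uv$ of the complete graph with $u$. If the edge $uv$ of a gadget is not a disagreement of $\pi$, put all new vertices of the gadget with $u$. Its only disagreement is then $u'v$. If $uv$ is a disagreement of $\pi$, do the same. The disagreements of the gadget are then its $dr=k$ edges of sign $-s$ at $v$. The complete graph adds at most $\nu^2$.
\end{proof}

\begin{thm}\label{thm:hard}
Let $k=r\max\{p,q\}\geqslant2$. Correlation clustering has a polynomial $k$-approximation on $\cC_k$, and hence on $\cT(p,q,r)$. Assuming the UGC and $\mathrm P\neq\mathrm{NP}$, it has no polynomial $(k-\varepsilon)$-approximation for any $\varepsilon>0$, even on the chordal members of $\cT(p,q,r)$.
\end{thm}
\begin{proof}
The first assertion is Theorem \ref{thm:k}. Suppose that a $(k-\varepsilon)$-approximation exists, with $\varepsilon<1$ rational. Put $d=\max\{p,q\}$ and $\delta=\varepsilon/(2k^2)$. Let $s=+$ if $q\geqslant p$, and $s=-$ otherwise. Let $H$ be an input to the task of Lemma \ref{lem:gap} for $t=-s$. Apply Lemma \ref{lem:gadget} with $\lambda=\lceil\nu^2/\delta\rceil$. We obtain a chordal $\g\in\cT(p,q,r)$ with
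$$D(Opt(\g))\leqslant\nu^2+\lambda\big(h+(k-1)\delta h\big)\leqslant(1+k\delta)\lambda h.$$
Run the approximation on $\g$, and let $\pi$ be the restriction of its output to $V(H)$. Then
$$h+(k-1)D_H(\pi)\leqslant(k-\varepsilon)(1+k\delta)h\leqslant(k-\varepsilon/2)h.$$
Hence $D_H(\pi)\leqslant\big(1-\frac{\varepsilon}{2(k-1)}\big)h\leqslant(1-\delta)h$, which contradicts Lemma \ref{lem:gap}.
\end{proof}

The same proof excludes randomized algorithms if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\begin{cor}\label{cor:chordal}
Assume the UGC and $\mathrm P\neq\mathrm{NP}$. For signed chordal graphs without the subgraphs {\rm(a), (b), (c)}, the best constant approximation ratio is $2$. If only two of the three subgraphs are forbidden, no constant ratio is possible.
\end{cor}
\begin{proof}
The first assertion is the case $(p,q,r)=(1,2,1)$. The members of $\cT(k,1,1)$ avoid (b) and (c), those of $\cT(1,1,k)$ avoid (a) and (c), and those of $\cT(1,k,1)$ avoid (a) and (b). Apply Theorem \ref{thm:hard} with $k$ arbitrarily large.
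\end{proof}

\section{Conclusion}

We extended the $2$-approximation of \cite{PM} from $\cT(1,2,1)$ to $\cC_2$, as one case of a $k$-approximation for $\cC_k$, see Theorem \ref{thm:k}. The algorithm is polynomial for each fixed $k$, and it is exact for $k=1$. We also lowered the ratio on the original class, to $2-\Omega(1/\sqrt{\log n})$ in general and to $3/2$ for bounded positive cliques, see Theorems \ref{thm:below} and \ref{thm:clique}. Under the UGC, Theorem \ref{thm:hard} determines the best constant ratio for every $\cC_k$ and every $\cT(p,q,r)$, and Corollary \ref{cor:chordal} shows that no constant ratio extends to all signed chordal graphs.

We do not know whether a ratio of the form $2-1/\mathrm{polylog}(n)$ is possible on all of $\cC_2$, or whether $3/2$ is best possible in Theorem \ref{thm:clique}. It would also be useful to remove $k$ from the exponent in the running time of the Packing Algorithm.

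\end{document}
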